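# A Square-Root Law for Value Function Approximation with Linear Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Tug-of-war hashing approximates a linear value function to relative error $\epsilon$ with $O(1/\epsilon^2)$ table entries and constant failure probability, whatever the number $n$ of features. Bellemare, Veness and Bowling found that it outperforms standard, unsigned hashing in experiments that use the linear hash function $(ax+b) \bmod p \bmod m$. We determine what the signs are worth for this hash function in the worst case. Without signs, $\Omega(\sqrt n/\epsilon)$ entries are necessary for every prime $p>n$ and every small $\epsilon\ge n^{-1/2}$, even with binary features and optimally chosen weights. Signs taken from a second linear hash function weaken this bound by at most a factor $O(\log p)$. On a two-action example with $o(\sqrt n)$ unsigned entries, every agent, linear or not, earns a vanishing fraction of the optimal reward. We also prove a matching upper bound. If $p\ge n^4$ and $\epsilon\ge Cn^{-1/20}$, then $O(\sqrt n/\epsilon)$ unsigned entries suffice for every MDP and feature map.

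## 1 Introduction

An agent with more features than memory can hash its $n$ features into $m$ buckets and learn one weight per bucket. Bellemare, Veness and Bowling [3] proposed *tug-of-war hashing*, which also multiplies each feature by a random sign. They bounded its asymptotic error under SARSA(1), assuming fully random hash functions. Their experiments favoured it over unsigned *standard hashing*, but they gave no guarantee or lower bound for the latter.

Could their guarantee be extended to standard hashing? For fully random hash functions it can, by doubling the table (Section 2.1). However, storing a fully random function takes about as much room as the weights that hashing was meant to avoid. The function specified in their experimental study is the linear hash function of Carter and Wegman [4], which is stored in two numbers. Tug-of-war hashing keeps its $O(1/\epsilon^2)$ table size with these buckets, provided that the signs are four-wise independent.

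We show that standard hashing does not. Its worst-case table size is $\Theta(\sqrt n/\epsilon)$, for fixed failure probability, $p\ge n^4$, and $\epsilon$ between $Cn^{-1/20}$ and a small constant. The lower bound holds for every prime $p>n$, and learning the weights after hashing does not remove it. Sparsity does not remove it either: with at most $k$ active features, $\Omega(\sqrt k/\epsilon^2)$ entries can be necessary.

The cause is that linear hashing spreads consecutive indices too evenly. Suppose that value depends on whether one block of features is more active than another. A random function leaves an imbalance of order $\sqrt{n/m}$ in each bucket, comparable to the noise there. A linear function can leave an imbalance of order one. The $m$ buckets together then have a signal-to-noise ratio of $m^2/n$. Most of our effort goes into proving that no feature map is worse than this.

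Earlier guarantees for reinforcement learning with random projections [9, 12] and for feature hashing [15, 7] assume independent random entries. The closest work is by Dahlgaard, Knudsen and Thorup [6]. They observed experimentally that linear hash functions give poorly concentrated norms in feature hashing, and pointed to the even spreading of dense key sets. They did not study learned weights or prove a bound on the table size for these functions. Linear hashing is known to lose logarithmic factors in linear probing and minwise hashing (see [13]), and a super-polylogarithmic factor in maximum load [2]. In our setting the loss is polynomial, and we determine it up to constants. Our tools come from the metric theory of uniform distribution: Fourier expansions for random rotations, as in Kesten [10], and sums of greatest common divisors, as in Gál [8].

## 2 Background

Consider a finite MDP with discount $\gamma<1$ and a policy $\pi$ with action-value function $Q^\pi$. The features $\phi(s,a)\in\mathbb R^n$ are indexed by $[n]:=\{0,\dots,n-1\}$ and form the rows of a matrix $\Phi$. As in [3], we assume that $\Phi$ has full column rank and that $\pi$ induces an irreducible, aperiodic chain. Let $\mu$ be the stationary distribution of this chain, and put
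$$\|y\|_\Phi:=\|\Phi y\|_\mu,\qquad L:=\max_{s,a}\|\phi(s,a)\|_2,\qquad \theta^\pi:=\arg\min_\theta\|\Phi\theta-Q^\pi\|_\mu .$$
With suitably decreasing step sizes, SARSA(1) converges to the $\mu$-orthogonal projection of $Q^\pi$ onto the span of the features that it is given [14].

We write $e(y):=\exp(2\pi\sqrt{-1}\,y)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Hashing with and without Signs

Let $2\le m\le n$. A bucket function $h:[n]\to[m]$ and signs $\xi:[n]\to\{\pm1\}$ define the matrix $H_{ix}:=\mathbb I_{[h(x)=i]}\xi(x)$. Standard hashing takes $\xi\equiv1$. The agent uses the features $H\phi$. Define the seminorm
$$\operatorname{err}(\theta):=\min_{w}\|H^Tw-\theta\|_\Phi .$$
By Pythagoras, the limit $\tilde Q$ of hashed SARSA(1) satisfies
$$\|\tilde Q-Q^\pi\|_\mu^2=\|\Phi\theta^\pi-Q^\pi\|_\mu^2+\operatorname{err}(\theta^\pi)^2 .$$
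No other weight vector does better, so lower bounds on $\operatorname{err}$ apply to SARSA($\lambda$) for every $\lambda$. The *relative error* is $\operatorname{err}(\theta^\pi)/(L\|\theta^\pi\|_2)$. It is at most one, and plays the role of $\epsilon$ in Theorem 2 of [3].

Suppose that $h$ is universal and that $\xi$ is four-wise independent and independent of $h$. The classical variance bound [1, 5] is
$$\mathbb E\,(Hv\cdot H\theta-v\cdot\theta)^2\le 2\|v\|_2^2\|\theta\|_2^2/m. \tag{1}$$
Taking $w=H\theta$ shows that tug-of-war hashing has relative error at most $\sqrt{2/(\delta m)}$ with probability $1-\delta$. We use this form of the guarantee and regard $\delta$ as fixed. (The logarithmic dependence on $1/\delta$ stated in [3] relies on a flatness hypothesis that rescaling does not remove; see [7].)

If $h$ and $\xi$ are fully random, then $(h,\xi)$ is a fully random function into $2m$ buckets. Giving opposite weights to paired buckets reproduces tug-of-war hashing. In that case the signs save at most a factor of two in table size.

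### 2.2 Linear Hash Functions

Let $p>n$ be prime, and draw $a\in\{1,\dots,p-1\}$ and $b\in[p]$ uniformly and independently. The *linear hash function* is $((ax+b)\bmod p)\bmod m$. It is universal [4]. *Linear signs* are $\xi(x)=(-1)^{(a'x+b')\bmod p}$, where $(a',b')$ is an independent copy of $(a,b)$.

For $t\in[p]$ we have $(mt\bmod p)\equiv-p\lfloor mt/p\rfloor \pmod m$. After dividing $a$ and $b$ by $m$ modulo $p$ and relabelling the buckets, we may therefore use the form
$$h(x)=\big\lfloor m\,((ax+b)\bmod p)/p\big\rfloor . \tag{2}$$
This equivalence is standard, as is the passage to real coefficients in Section 4 [11, 16].

## 3 Lower Bounds for Linear Hashing

### 3.1 A Pattern That the Buckets Erase

Let $B_i:=h^{-1}(i)$, and let $\Pi$ be the Euclidean projection onto the range of $H^T$. The rows of $H$ are orthogonal, so
$$\|\Pi g\|_2^2=\sum_{i:B_i\neq\emptyset}(Hg)_i^2/|B_i| . \tag{3}$$
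We bound the denominators first and the numerators next.

**Lemma 1.** *With probability at least $1-12m/n$, every bucket of a linear hash function contains at least $n/(4m)$ indices.*

*Proof.* Put $\alpha=a/p$. Dirichlet's theorem gives coprime $r,q$ with $1\le q\le n$ and $|q\alpha-r|<1/n$. For a fixed $q\le n$, the residue $qa$ is uniform among the nonzero residues. Hence $q\alpha$ lies within $1/n$ of an integer with probability at most $2/n$. It follows that $q>6m$ except with probability $12m/n$.

For $q$ consecutive indices $x$, the points $\alpha x+b/p$ modulo one lie within $1/q$ of the $q$ distinct points of a grid of spacing $1/q$. Each arc of length $1/m$ thus contains at least $q/m-3\ge q/(2m)$ of them. There are at least $n/(2q)$ disjoint runs of $q$ indices. $\square$

For $g:\mathbb Z_p\to\mathbb R$, let $\hat g(r):=\sum_xg(x)e(rx/p)$. The Wiener norm $\|g\|_W:=p^{-1}\sum_r|\hat g(r)|$ is submultiplicative under pointwise products, and is unchanged by invertible affine substitutions.

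**Lemma 2.** *Let $g$ be supported on $[n]$, and let $H$ be standard hashing with a linear hash function. For all $t>0$,*
$$\Pr\big(\|Hg\|_2>t\sqrt m+|\hat g(0)|\big)\le 3\|g\|_W/t .$$

*Proof.* By (2), bucket $i$ corresponds to an interval of $\mathbb Z_p$. Its indicator is $\sum_{|j|<p/2}c_{ij}e(jy/p)$, where $c_{i0}\geq0$, $\sum_ic_{i0}=1$, and $|c_{ij}|\le1/(2|j|)$ for $j\ne0$. Thus
$$(Hg)_i=\sum_jc_{ij}\,e(jb/p)\,\hat g(ja).$$
The terms with $j=0$ form a vector of norm at most $|\hat g(0)|$. By orthogonality in $b$, the remainder $Y$ satisfies $\mathbb E_b\|Y\|_2^2\le m\sum_{j\ne0}|\hat g(ja)|^2/(4j^2)$.

Apply Markov's inequality conditionally on $a$. Each $ja$ is distributed as a uniform nonzero residue $r$, so
$$\Pr(\|Y\|_2>t\sqrt m)\le\sum_{j\ne0}\mathbb E_r\min\Big\{1,\frac{|\hat g(r)|^2}{4t^2j^2}\Big\}\le\frac{2\,\mathbb E_r|\hat g(r)|}{t}\le\frac{3\|g\|_W}t .$$
The middle step uses $\sum_{j\ge1}\min\{1,y^2/j^2\}\le2y$ for $y\geq0$. $\square$

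Now let $n\ge12$, $d=\lfloor n/4\rfloor$ and $T(x)=\max\{0,1-|x|/d\}$. Our pattern is a pair of opposite tents,
$$g(x):=T(x-d)-T(x-3d).$$
It is supported on $[n]$ and satisfies
$$|g|\le1,\qquad \sum_xg(x)=0,\qquad \|g\|_2^2\ge 4d/3\ge n/4,\qquad \|g\|_W\le2 . \tag{4}$$
For the last bound, note that $T$ is the normalized autocorrelation of an interval. Hence $\hat T\ge0$ and $\|T\|_W=T(0)=1$.

**Lemma 3.** *Let $0<\delta<1$ and $m\le\delta n/24$, and let $h$ be linear. With probability at least $1-\delta$, standard hashing satisfies $\|\Pi g\|_2\le24m/(\delta\sqrt n)$. With linear signs, the same holds with $C\log p$ in place of the factor $24$.*

*Proof.* For standard hashing, combine (3) with Lemma 1 and with Lemma 2 at $t=12/\delta$.

The function $y\mapsto(-1)^y$ on $[p]$ has normalized Fourier coefficients of modulus $1/(p|\cos(\pi r/p)|)$, which sum to $O(\log p)$. Hence $\|\xi g\|_W=O(\log p)$ for every linear $\xi$. Expanding $\xi$ and using $\hat g(0)=0$ also gives $\mathbb E|\sum_x\xi(x)g(x)|\le O(\log p)\,\mathbb E_r|\hat g(r)|=O(\log p)$. Apply Markov's inequality to this sum and Lemma 2 to $\xi g$, each with failure probability $\delta/4$. Conclude as before. $\square$

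### 3.2 Value Function Error

**Theorem 1.** *Let $n\ge12$, let $k$ divide $n$, and let $\gamma\in[0,1)$. There is a one-action MDP with $n$ binary features, at most $k$ of them active in any state, and with $Q^\pi=\Phi\theta^\pi$, that has the following property. For every prime $p>n$, every $\delta\in(0,1)$ and every $m\le\delta n/100$, standard hashing with a linear hash function has relative error at least*
$$c\,\min\Big\{\sqrt{\frac kn},\ \frac{\delta\sqrt n}{m}\Big\}$$
*with probability at least $1-\delta$. For linear signs, the same holds with $Cm\log p$ in place of $m$ in both the condition and the bound.*

*Proof.* Split $[n]$ into $k$ groups of size $D=n/k$. A state is a binary vector $s$ with at most one active entry per group. Its feature vector is $s$ and its reward is $g\cdot s$.

States are drawn independently over time. First draw a uniform sign $z$. Each group then independently activates its member $x$ with probability
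$$P_x=\frac{1+zg(x)/2}{2D},$$
and otherwise activates nothing. Every state has positive probability. The mean reward is zero by (4), so $Q^\pi(s)=g\cdot s$.

Within a group, $P_x\ge1/(4D)$ and $\sum_xP_x\le3/4$. By Cauchy–Schwarz, the group's covariance given $z$ satisfies
$$\operatorname{diag}(P)-PP^T\succeq\tfrac14\operatorname{diag}(P)\succeq I/(16D).$$
The conditional mean of $y\cdot s$ is a constant plus $z(y\cdot g)/(4D)$. The law of total variance therefore gives
$$\|y\|_\Phi^2\ge\frac1{16D}\Big(\frac{(y\cdot g)^2}{D}+\|y\|_2^2\Big)\qquad\text{for all }y\in\mathbb R^n .$$
In particular $\Phi$ has full rank, and $\theta^\pi=g$. Also $L=\sqrt k$.

Take $y=g-H^Tw$ for any $w$. Since $H^Tw$ is orthogonal to $g-\Pi g$,
$$\|g\|_2^2-\|\Pi g\|_2^2=y\cdot g-y\cdot\Pi g\le\Big(\frac{(y\cdot g)^2}D+\|y\|_2^2\Big)^{1/2}\big(D+\|\Pi g\|_2^2\big)^{1/2}.$$
The last two displays give
$$\frac{\operatorname{err}(g)}{L\|g\|_2}\ge\frac{\|g\|_2^2-\|\Pi g\|_2^2}{4\sqrt n\,\|g\|_2\,(D+\|\Pi g\|_2^2)^{1/2}} . \tag{5}$$
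On the event of Lemma 3, our condition on $m$ ensures that $\|\Pi g\|_2\le\sqrt n/4\le\|g\|_2/2$. The right side of (5) is then at least $\frac3{32}(D+\|\Pi g\|_2^2)^{-1/2}$. Substituting the bounds of Lemma 3 proves both claims. $\square$

Taking $k=n$ shows that relative error $\epsilon\in[n^{-1/2},c]$ requires $\Omega(\sqrt n/\epsilon)$ unsigned entries. Taking $n/k$ to be a small multiple of $1/\epsilon^2$ shows that $k$ active features can require $\Omega(\sqrt k/\epsilon^2)$ entries. By (1), the same buckets with four-wise independent signs need only $O(1/\epsilon^2)$ in both cases.

### 3.3 Policy Quality

Poor value estimates can still rank actions correctly, and a nonlinear learner might extract more from the table. The next example excludes both possibilities, using integer-valued features.

**Theorem 2.** *For each $n\ge12$ there is a two-action MDP with $n$ features and optimal mean reward per step $r^*>0$, for which the following hold. Let $h$ be a linear hash function with any prime $p>n$, and let $\delta\in(0,1)$.*

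1. *With probability at least $1-\delta$ over $h$, every agent that observes states only through their standard hashing features earns at most $32\,m\,r^*/(\delta\sqrt n)$ per step in expectation.*
2. *With four-wise independent signs, let $\tilde Q$ be the SARSA(1) limit for the uniform policy. With probability at least $1-\delta$, acting greedily on $\tilde Q$ earns at least $(1-23/\sqrt{\delta m})\,r^*$ per step in expectation.*

*Proof.* At each step, independently of the past, draw a uniform sign $z$. Then draw $n$ independent indices from the distribution $(1+zg(x)/2)/n$. The state $s$ is their histogram. The action $A\in\{\pm1\}$ has features $As$ and reward $A\,g\cdot s$. Given $z$, the variable $g\cdot s$ has mean $z\|g\|_2^2/2$ and variance at most $n$. Thus $r^*=\mathbb E|g\cdot s|\ge\|g\|_2^2/2$.

For the first claim, we may assume that $m\le\delta n/24$, since otherwise the bound exceeds $r^*$. One draw falls in bucket $i$ with probability $(|B_i|+z(Hg)_i/2)/n\ge|B_i|/(2n)$. By (3), the $\chi^2$-divergence between these distributions for $z=\pm1$ is at most $2\|\Pi g\|_2^2/n$. The two laws of $Hs$ therefore have Kullback–Leibler divergence at most $2\|\Pi g\|_2^2$. By Pinsker's inequality, their total variation distance is at most $\|\Pi g\|_2$.

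The past is independent of the current $(z,s)$, so every agent has $\mathbb E[Az]\le\|\Pi g\|_2$. Its mean reward is at most
$$\tfrac12\|g\|_2^2\,\|\Pi g\|_2+\sqrt n\le\big(\|\Pi g\|_2+8/\sqrt n\big)r^*.$$
Lemma 3 gives the claim.

For the second claim, the uniform policy has $Q^\pi(s,A)=A\,g\cdot s$, and $\mathbb E\|s\|_2^2\le4n$. By (1) and Markov's inequality, $\|\tilde Q-Q^\pi\|_\mu^2\le8n\|g\|_2^2/(\delta m)$ with probability at least $1-\delta$. Both functions are odd in $A$, so the greedy policy loses at most $2\|\tilde Q-Q^\pi\|_\mu$ per step. Divide by $r^*$ and use $\|g\|_2\ge\sqrt n/2$. $\square$

## 4 A Matching Upper Bound

Universality alone cannot give an upper bound of order $\sqrt n$. To see this, let $n$ and $m$ be powers of two, and let $h$ be a random affine map over $\mathbb F_2$. Replace $g$ in Theorem 1 by a nonconstant Walsh character, and take $k=n$. Then $Hg=0$ unless the character's frequency lies in the row space of the map, which has probability at most $m/n$. When $Hg=0$, (5) gives relative error at least $1/4$.

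Our argument therefore uses the arithmetic of (2). Throughout this section, hashing is unsigned, $p\ge n^4$ and $L=1$. We write $X\lessapprox Y$ if $X\le C_\eta n^\eta Y$ for every $\eta>0$, where $C_\eta$ may also depend on $\delta$. We use two classical facts:

- The number of divisors satisfies $\tau(t)\le C_\eta t^\eta$.
- A trigonometric polynomial $f$ of period one and degree at most $n$ satisfies Bernstein's inequality $\|f'\|_1\le2\pi n\|f\|_1$ [17].

Norms of functions are taken on the circle $\mathbb R/\mathbb Z$. We allow complex vectors and weights, since taking real parts cannot increase the error for a real target.

### 4.1 Explicit Weights

We first replace (2) by $h(x)=\lfloor m(\alpha x+\beta\bmod1)\rfloor$, with $\alpha,\beta$ independent and uniform on the circle. To couple the two functions, add independent uniform variables on $[0,1/p)$ to $a/p$ and $b/p$. This moves each point by less than $n/p$, so some index changes bucket with probability at most $mn^2/p$. Excluding $a=0$ costs a further $1/p$. The functions thus agree except with probability $2/n$. Lemmas 4–8 concern real coefficients.

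Let $v_\omega:=(e(\omega x))_{x\in[n]}$. For $\theta\in\mathbb C^n$ with $\|\theta\|_2\le1$, put
$$f(\omega):=\sum_x\theta_xe(-\omega x),\qquad G(\omega):=\|v_\omega\|_\Phi .$$
Both $|f|$ and $G$ are at most $\sqrt n$. Parseval's identity and $|G'|\le\|v'_\omega\|_\Phi$ give
$$\|f\|_2\le1,\qquad\|G\|_2\le1,\qquad\|G'\|_2\le2\pi n .$$

We will reconstruct $\theta$ from the samples $f(j\alpha)$, for $|j|$ up to about a bandwidth $J\in[1,n^2]$. Fix the smooth bump $\psi(t)=\exp(1-1/(1-4t^2))$ on $|t|<1/2$, extended by zero. Let $\psi_J(y):=\psi(J\operatorname{dist}(y,\mathbb Z))$ and $Z:=1-\psi(J/m)$. Then $Z\ge\min\{1,J^2/m^2\}$. Define
$$\kappa(y):=\frac{\psi_J(y)-\frac12\psi_J(y+\frac1m)-\frac12\psi_J(y-\frac1m)}{Z}=\sum_ju_je(jy),\qquad u_j=\frac{2\sin^2(\pi j/m)\,\hat\psi(j/J)}{JZ}.$$
The kernel $\kappa$ is even, has $\kappa(0)=1$, and vanishes outside a set of measure $3/J$. Moreover, $u_j=0$ whenever $m$ divides $j$.

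For distinct nonzero integers $j\equiv l\pmod m$, let
$$\sigma_{jl}:=|u_j\,j/l|,\qquad \nu_{jl}:=\frac{(1+|j|/J)^{-3}}{m+|l|}.$$
We claim that
$$|u_j|\le\frac{C}{J(1+|j|/J)^{4}},\qquad \sigma_{jl}\le C\min\{1,|j|/J\}\,\nu_{jl}. \tag{6}$$
The first bound follows from $|\hat\psi(t)|\le C(1+|t|)^{-6}$ and $\sin^2(\pi j/m)/Z\le C(1+|j|/J)^2$. It implies the second when $|l|\ge m/2$. If $|l|<m/2$, then $|j|>m/2$, so $1/Z\le4(1+|j|/J)^2$. The second bound then follows from $\sin^2(\pi j/m)/|l|=\sin^2(\pi l/m)/|l|\le\pi/m$.

Let $N=n^{10}$, and let $\mathcal P$ be the set of such pairs $(j,l)$ with $|j|,|l|\le N$. For a function $F\ge0$ on the circle, define
$$\Gamma(F):=\Bigg(\sum_{r\ne0}\Big(\sum_{(j,l)\in\mathcal P:\ l-j=rm}\sigma_{jl}\,|f(j\alpha)|\,F(l\alpha)\Big)^2\Bigg)^{1/2}\le\sum_{\mathcal P}\sigma_{jl}\,|f(j\alpha)|\,F(l\alpha). \tag{7}$$
The functional $\Gamma$ is monotone and subadditive. It measures the unwanted frequencies $l$ created by rounding a wave of frequency $j$ to the buckets.

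**Lemma 4.** *Let $S_x:=\sum_{x'}\kappa(\alpha(x-x'))\theta_{x'}$. For every $\alpha$,*
$$\mathbb E_\beta\operatorname{err}(\theta)\le\|S-\theta\|_\Phi+\Gamma(G)+O(n^{-2}).$$
*Furthermore, $\Pr(S\ne\theta)\le3n/J$ and $\mathbb E\|S-\theta\|_\Phi^2\lessapprox\|f\|_\infty^2/J$.*

*Proof.* Suppose that $m$ does not divide $j$. Integration over the $m$ arcs shows that the $l$th Fourier coefficient of $e(j\lfloor my\rfloor/m)$ is
$$\frac{m(1-e(-j/m))}{2\pi\sqrt{-1}\,l}$$
if $l\equiv j\pmod m$, and zero otherwise. A multiple $\chi_j$ of this step function therefore has Fourier series $\sum_{l\equiv j}(j/l)e(ly)$, and $|\chi_j|\le C|j|$. Set
$$U_x:=\sum_{j:\,m\nmid j}u_j\,f(j\alpha)\,e(-j\beta)\,\chi_j(\alpha x+\beta).$$
The series converges absolutely, and $U_x$ depends on $x$ only through $h(x)$. Hence $\operatorname{err}(\theta)\le\|U-\theta\|_\Phi$.

As a function of $\beta$, the vector $U$ has Fourier series $\sum_re(rm\beta)V_r$, where
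$$V_r=\sum_{j:\,m\nmid j}u_j\,\frac{j}{j+rm}\,f(j\alpha)\,v_{(j+rm)\alpha},\qquad V_0=S.$$
Thus $\mathbb E_\beta\|U-\theta\|_\Phi^2=\|S-\theta\|_\Phi^2+\sum_{r\ne0}\|V_r\|_\Phi^2$. The pairs in $\mathcal P$ contribute at most $\Gamma(G)$ to the square root of the last sum. By Minkowski's inequality over $j$ and (6), the other pairs contribute at most
$$n\Big(2\sum_{|j|>N}|ju_j|+\sqrt{2/N}\sum_j|ju_j|\Big)\le Cn\big(J^3/N^2+J/\sqrt N\big)=O(n^{-2}).$$
This proves the first claim. The second holds because $S=\theta$ unless $\kappa(i\alpha)\ne0$ for some $1\le i<n$.

For the third, fix a feature vector $\phi$ and let $y_i:=\sum_x\phi_x\theta_{x-i}$. Parseval's identity gives $\sum_i|y_i|^2\le\|f\|_\infty^2$. We have $\phi\cdot(S-\theta)=\sum_{0<|i|<n}y_i\kappa(i\alpha)$, and $u_0=0$. Its mean square over $\alpha$ is therefore
$$\sum_{t\ne0}\Big|\sum_{ij=t}y_iu_j\Big|^2\le\sum_{i,j\ne0}2\tau(|ij|)\,|y_i|^2|u_j|^2\lessapprox\|f\|_\infty^2/J .$$
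Average over $\phi$ under $\mu$. $\square$

### 4.2 Correlations between Frequencies

To estimate $\Gamma$, we show that $j\alpha$ and $l\alpha$ are nearly independent for most pairs. Put
$$q_{jl}:=\frac{|j|}{\gcd(j,l)},\qquad \rho_F(q)^2:=\sum_{t\ne0}|\hat F(tq)|^2 .$$

**Lemma 5.** *Let $F_0\ge0$ be bounded, let $F$ be real and Lipschitz, and let $j,l$ be nonzero integers. With $q=q_{jl}$, the covariance of $F_0(j\alpha)$ and $F(l\alpha)$ is bounded in absolute value by each of*
$$\text{(a)}\ \ \|F_0\|_2\,\rho_F(q),\qquad\text{(b)}\ \ \|F_0\|_1\frac{\|F'\|_1}{q},\qquad\text{(c)}\ \ \|F_0\|_1\Big(\frac{2\rho_F(q)\|F'\|_2}{q}\Big)^{1/2}.$$

*Proof.* Shifting $\alpha$ by a multiple of $1/j$ leaves $F_0(j\alpha)$ unchanged. Averaging over these shifts shows that the covariance equals $\mathbb E[F_0(j\alpha)\Delta(l\alpha)]$, where
$$\Delta(y)=\frac1q\sum_{i=0}^{q-1}F(y+i/q)-\int F .$$
Since $\|\Delta\|_2=\rho_F(q)$, Cauchy–Schwarz gives (a).

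The function $\Delta$ has mean zero and period $1/q$, so it vanishes somewhere in each period. Integrating $\Delta'$ and $(\Delta^2)'$ from such a zero gives $\|\Delta\|_\infty\le\|F'\|_1/q$ and $\|\Delta\|_\infty^2\le2\rho_F(q)\|F'\|_2/q$. These imply (b) and (c). $\square$

**Lemma 6.** *Let $F$ be Lipschitz, with $\|F\|_2\le B$ and $\|F'\|_2\le4\pi nB$. Then*
$$\sum_{\mathcal P}\nu_{jl}\lessapprox\frac Jm,\qquad\sum_{\mathcal P}\frac{\sigma_{jl}}{q_{jl}}\lessapprox\frac1m,\qquad\sum_{\mathcal P}\sigma_{jl}\,\rho_F(q_{jl})\lessapprox\frac{B\sqrt J}m .$$

*Proof.* Consider the pairs in $\mathcal P$ with $|j|\le X$ and $|l|\le Y$. The difference $t=l-j$ takes at most $2(X+Y)/m$ values, all nonzero. For each of them, $\gcd(j,l)=\gcd(j,t)=\gcd(l,t)$. Sum over whichever of $j,l$ has the shorter range, using $\sum_{0<|i|\le X}\gcd(i,t)\le2X\tau(|t|)$. The total of $\gcd(j,l)$ over these pairs is then
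$$\lessapprox(X+Y)\min\{X,Y\}/m\le2XY/m.$$
Now sum over the dyadic scales $X=2^iJ$ and $Y=2^{i'}m$, with $i,i'\geq0$. On each scale $\nu_{jl}\le C2^{-3i}/Y$, and there are $O(\log n)$ values of $i'$. Hence
$$\sum_{\mathcal P}\nu_{jl}\gcd(j,l)\lessapprox J/m . \tag{8}$$
Together with (6), this gives the first two claims.

For the third, the divisor bound gives
$$\sum_{q\ge1}\rho_F(q)^2=\sum_{t\ne0}\tau(|t|)|\hat F(t)|^2\lessapprox\sum_t(1+t^2/n^2)|\hat F(t)|^2\le CB^2 .$$
For each $j$, we have $\sum_{l:(j,l)\in\mathcal P}\nu_{jl}\lessapprox1/m$. Group the pairs by $d=\gcd(j,l)$ and $q=q_{jl}$, which together determine $|j|$. This gives
$$\sum_{\mathcal P}\nu_{jl}\frac{\rho_F(q_{jl})^2}{\gcd(j,l)}\lessapprox\frac1m\sum_{d\le N}\frac1d\sum_{q\geq1}\rho_F(q)^2\lessapprox\frac{B^2}m .$$
Combine this with (8) by Cauchy–Schwarz, and use $\sigma_{jl}\le C\nu_{jl}$. $\square$

### 4.3 The Error of Standard Hashing

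The best bandwidth depends on how concentrated $f$ is, so we split $\theta$ into levels. Expand $\theta$ in the orthonormal basis $v_{t/n}/\sqrt n$, $t\in[n]$. Its coefficients are $f(t/n)/\sqrt n$. For each power of two $K\le2n$, let $\theta_K$ collect the terms with $K/2<|f(t/n)|^2\le K$. The level $K=1$ also takes all smaller terms.

Level $K$ has at most $2n/K$ terms. Its transform is the sum, over those terms, of $f(t/n)\,n^{-1}\sum_xe((t/n-\omega)x)$. Since $|n^{-1}\sum_xe(yx)|\le\min\{1,1/(2n\operatorname{dist}(y,\mathbb Z))\}$, this transform $f_K$ satisfies
$$\|f_K\|_\infty\lessapprox\sqrt K,\qquad\|f_K\|_1\lessapprox1/\sqrt K,\qquad\|f_K\|_2\le1 . \tag{9}$$

**Lemma 7.** *For $1\le M\le n/2$, we have $\mathbb E\operatorname{err}(\theta_K)\lessapprox M^{-1/2}+M\sqrt K/m$.*

*Proof.* Apply Lemma 4 to $\theta_K$ with $J=KM$. By (9), $\mathbb E\|S-\theta_K\|_\Phi\lessapprox M^{-1/2}$. By (7), Lemma 5(a) and Lemma 6,
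$$\mathbb E\,\Gamma(G)\le\sum_{\mathcal P}\sigma_{jl}\big(\|f_K\|_1+\rho_G(q_{jl})\big)\lessapprox\frac J{m\sqrt K}+\frac{\sqrt J}m\le\frac{2M\sqrt K}m .\qquad\square$$

Lemma 7 loses too much at the highest levels, which are where the example of Section 3 is concentrated. We treat these levels together and keep the squares in $\Gamma$.

**Lemma 8.** *Let $n\ge12/\delta$ and $\theta_*:=\sum_{K>n^{0.79}}\theta_K$. There is an event $\mathcal E$ of probability at least $1-\delta/4$ such that*
$$\mathbb E[\mathbb I_{\mathcal E}\operatorname{err}(\theta_*)]\le C_\delta\big(\sqrt n/m+n^{-1/20}\big).$$

*Proof.* In this proof $f$ is the transform of $\theta_*$. By (9), $\|f\|_1\lessapprox n^{-0.395}$. Take $J=12n/\delta$ and $\mathcal E=\{S=\theta_*\}$, which depends only on $\alpha$. By Lemma 4, it suffices to bound $\mathbb E\,\Gamma(G)$.

Put $B=n^{0.11}$ and $G_0=\min\{G,B\}$. Since $G\le G_0+G^2/B$, we have $\Gamma(G)\le\Gamma(G_0)+\Gamma(G^2)/B$.

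*Large values of $G$.* We have $\|(G^2)'\|_1\le4\pi n$. By (7), Lemma 5(b) and Lemma 6,
$$\frac{\mathbb E\,\Gamma(G^2)}B\le\frac{\|f\|_1}B\sum_{\mathcal P}\sigma_{jl}\Big(1+\frac{4\pi n}{q_{jl}}\Big)\lessapprox n^{-0.005}\,\frac{\sqrt n}m .$$
It remains to expand the inner squares in $\mathbb E\,\Gamma(G_0)^2$.

*Diagonal terms.* The function $F=G_0^2$ satisfies the hypotheses of Lemma 6, and $\int F\le1$. By Lemma 5(c) with $F_0=|f|^2$, the diagonal terms total at most
$$\sum_{\mathcal P}\sigma_{jl}^2+C\sum_{\mathcal P}\sigma_{jl}^2\Big(\frac{nB\rho_F(q_{jl})}{q_{jl}}\Big)^{1/2}.$$
By (6), the first sum is at most
$$C\sum_j(1+|j|/J)^{-6}\sum_{l\equiv j}(m+|l|)^{-2}\le CJ/m^2 .$$
This is the main term, and it carries no factor $n^\eta$. For the second sum, use $\sigma_{jl}\le C/m$, Cauchy–Schwarz and Lemma 6. It is
$$\lessapprox\frac{\sqrt{nB}}m\Big(\frac{B\sqrt J}m\Big)^{1/2}\Big(\frac1m\Big)^{1/2}\lessapprox\frac{n^{0.86}}{m^2}.$$

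*Cross terms.* These involve two pairs $(j,l)$ and $(j+i,l+i)$ in $\mathcal P$, with $0<|i|\le2N$. At the cost of a factor of two, we may assume that $|l|\le|l+i|$. Then $|i|\le2|l+i|$, so $\sigma_{j+i,l+i}\le C/|i|$. Lemma 5(b) and Bernstein's inequality give
$$\sigma_{jl}\,\mathbb E\big|f(j\alpha)f((j+i)\alpha)\big|\le\sigma_{jl}\|f\|_1^2\Big(1+\frac{2\pi n\gcd(j,i)}{|j|}\Big)\le C\nu_{jl}\|f\|_1^2\gcd(j,i).$$
The last step uses (6) and $J\ge n$. Moreover,
$$\sum_{0<|i|\le2N}\frac{\gcd(j,i)}{|i|}\le C\tau(|j|)\log N\lessapprox1 .$$
Bounding both factors of $G_0$ by $B$, we find that the cross terms total
$$\lessapprox B^2\|f\|_1^2\sum_{\mathcal P}\nu_{jl}\lessapprox n^{-0.07}\,\frac{\sqrt n}m .$$

Choose $\eta$ small enough in each estimate. Then $\mathbb E\,\Gamma(G^2)/B\le C_\delta\sqrt n/m$ and $\mathbb E\,\Gamma(G_0)^2\le C_\delta(\sqrt n/m+n^{-1/20})^2$. The lemma follows. $\square$

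**Theorem 3.** *Let $2\le m\le n$, let $p\ge n^4$ be prime, and let $\delta\in(0,1)$. Fix any MDP, policy and feature map as in Section 2, and use standard hashing with a linear hash function.*

1. *With probability at least $1-\delta$, the SARSA(1) limit satisfies*
$$\|\tilde Q-Q^\pi\|_\mu\le\|\Phi\theta^\pi-Q^\pi\|_\mu+\operatorname{err}(\theta^\pi),\qquad \operatorname{err}(\theta^\pi)\le C_\delta\Big(\frac{\sqrt n}m+n^{-1/20}\Big)L\|\theta^\pi\|_2 .$$
2. *Suppose that every feature vector has at most $k$ nonzero entries, and let $\eta>0$. With probability at least $1-\delta$, the relative error is at most $C_{\delta,\eta}\,n^\eta(\sqrt k/m)^{1/4}$.*

*Proof.* Normalize so that $L=1$ and $\theta=\theta^\pi$ is a unit vector. The relative error never exceeds one, so by enlarging the constants we may assume that $n\ge12/\delta$. Passing to real coefficients then costs probability at most $\delta/4$.

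For the first claim, apply Lemma 7 with $M=n^{0.102}$ to the $O(\log n)$ levels $K\le n^{0.79}$. Their expected errors total
$$\lessapprox n^{-0.051}+n^{-0.003}\sqrt n/m .$$
Lemma 8 handles the remaining levels outside an event of probability $\delta/4$. Since $\operatorname{err}$ is a seminorm, these bounds add. Markov's inequality with failure probability $\delta/2$ completes the argument.

For the second claim, put $\epsilon=(\sqrt k/m)^{1/4}$, which we may assume is at most one. Let $X=\{x:\mathbb E_\mu\phi_x^2>\epsilon^2/k\}$, so that $|X|\le k/\epsilon^2$. By Cauchy–Schwarz and sparsity, the part of $\theta$ outside $X$ has squared $\Phi$-norm at most
$$k\sum_{x\notin X}\theta_x^2\,\mathbb E_\mu\phi_x^2\le\epsilon^2 .$$
The part inside $X$ has $\|f\|_\infty^2\le|X|$, so only levels $K\le2k/\epsilon^2$ occur in it. Take $M=\epsilon^{-2}\le\sqrt n$ in Lemma 7. The expected error of this part is then $\lessapprox\epsilon+\sqrt k/(\epsilon^3m)=2\epsilon$. Apply Markov's inequality. $\square$

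Theorem 1, with $k=n$ and failure probability $1/2$, matches the first part of Theorem 3.

**Corollary 1.** *Fix $\delta\in(0,1/2)$. Let $p\ge n^4$ be prime and let $C_\delta n^{-1/20}\le\epsilon\le c$. Consider the smallest $m$ for which standard hashing with a linear hash function has relative error at most $\epsilon$, with probability at least $1-\delta$, on every MDP with $n$ features. This table size is $\Theta(\sqrt n/\epsilon)$, with constants depending only on $\delta$.*

## 5 Conclusion

The dimension-free guarantee for tug-of-war hashing does not extend to standard hashing with a linear hash function. In the range of Corollary 1, removing the signs raises the worst-case table size from $O(1/\epsilon^2)$ to $\Theta(\sqrt n/\epsilon)$. Theorem 2 shows that four-wise independent signs do more than correct a bias: they preserve information that evenly filled buckets would otherwise lose. These are worst-case statements, and we do not claim that this mechanism accounts for the gaps measured in [3].

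Three questions remain. We have not proved the upper bound for primes between $n$ and $n^4$. We do not know the exact table size for errors below order $n^{-1/20}$, an exponent that we have not optimized. Finally, with $k$ active features our bounds are $\Omega(\sqrt k/\epsilon^2)$ and $n^{o(1)}\sqrt k/\epsilon^4$, which agree in the exponent of $k$ but not in that of $\epsilon$.
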